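\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\Min}{minimize}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Proximal linearized iteratively reweighted least squares with slowly vanishing and freely perturbed smoothing:\\ the exact convergence threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximal linearized iteratively reweighted least squares (PL-IRLS) algorithm of Zhang, Sun and Cheng converges to a critical point of a fixed smoothed approximation of a nonconvex and nonsmooth problem. We let the smoothing parameter and the step size decay like $k^{-\alpha}$, for any $\alpha\in[0,1]$. We also allow the smoothing parameter of each term to be changed at each iteration by an arbitrary amount of order $k^{-\beta}$. We prove that bounded sequences converge for all semi-algebraic data if and only if $\alpha+\beta>1$. For $\alpha>0$, under a closedness condition met by the usual regularizers, the limit is stationary for the original problem. The theorem covers cases in which the steps are not square summable and, at the same time, the sequence has infinite length. The proof replaces the Kurdyka--{\L}ojasiewicz inequality by test functions built on Lipschitz stratifications. We extend the convergence result to non-Lipschitz powers and apply it to sparse regression and low-rank matrix recovery.
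\end{abstract}

\section{Introduction}
This paper concerns the problem
\[
(M)\qquad \Min\ F(x):=f(x)+s(x)+g(x),\qquad g(x):=\sum_{i=1}^m\|r_i(x)\|,\quad r_i(x):=B_ix-c_i,
\]
where $x\in\RR^n$, the norms are Euclidean, and $L_B:=\|\sum_iB_i^TB_i\|>0$. The standing assumptions are as follows.

(A) The function $f:\RR^n\to(-\infty,+\infty]$ is proper and lower semicontinuous (lsc), and the proximal subproblems below have solutions.

(B) The function $s$ has an $L_s$-Lipschitz gradient.

(C) Both $f$ and $s$ are semi-algebraic or, more generally, definable in the sense of Section 2.2.

Neither function has to be convex, and $f$ may be discontinuous. Two models to keep in mind are sparse $\ell_1$-norm regression, $\lambda\|x\|_0+\|Ax-b\|_1$, and robust principal component analysis, $\lambda\rank(X)+\|D-X\|_1$.

Following Beck \cite{Beck}, Zhang, Sun and Cheng \cite{ZSC} replace $F$ by
\[
F_\epsilon(x):=f(x)+s(x)+\sum_{i=1}^m\sqrt{\|r_i(x)\|^2+\epsilon^2}
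\]
with a fixed $\epsilon>0$. Their main theorem is proved in the Kurdyka--{\L}ojasiewicz (KL) framework of \cite{BST}. It states that bounded PL-IRLS sequences have finite length and converge to a critical point of $F_\epsilon$. To solve (M) itself one must let $\epsilon$ vanish. It is desirable to do this slowly, since the step size is proportional to $\epsilon$; the complexity analysis of B\"ohm and Wright \cite{BW} uses the decay $k^{-1/3}$. It is also customary in IRLS to let $\epsilon$ depend on the iterates \cite{DDFG}.

Convergence of the whole sequence under vanishing smoothing has been studied recently. Tao \cite{Tao2} proves finite length for a full-splitting method with the prescribed schedules $(k+k_0)^{-\alpha}$, $1/2<\alpha\le1$, and shows in \cite{Tao1} that convergence can fail without further geometric assumptions. Xu, Li and Pong \cite{XLP} obtain finite length for a variable smoothing method under the KL property and suitable parameter choices. Without smoothing, Lai and Song \cite{LS} use Lipschitz stratifications to prove that bounded subgradient sequences converge for steps of order $1/k$; see also Chzhen and Schechtman \cite{CS}. Our contributions are the following.
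\begin{enumerate}
\item We prove that bounded PL-IRLS sequences converge for every decay exponent $\alpha\in[0,1]$. Each smoothing parameter may be perturbed by $O(k^{-\beta})$, adaptively and non-monotonically, provided that $\alpha+\beta>1$. The schedule may also be frozen for $O(\sqrt k)$ iterations at a time (Theorem \ref{main}).
\item We show that the condition $\alpha+\beta>1$ is necessary. We also show that the length can be infinite when $1-\alpha<\beta\le1$, so no finite-length argument can give our theorem (Theorem \ref{sharp}).
\item We extend convergence to the terms $\|r_i(x)\|^\nu$ with $0<\nu<1$ (Theorem \ref{ext}).
\end{enumerate}
The price is assumption (C). It is stronger than the KL property, but it holds for the regression and low-rank models of \cite{ZSC}.

Section 2 collects the tools and Section 3 states the algorithm. Section 4 contains the convergence analysis and the counterexamples. Sections 5 and 6 give the extension and the applications.

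\section{Notations and Preliminaries}
\subsection{Basic concepts of nonsmooth optimization}
We write $\hat\partial$ and $\partial$ for the Fr\'echet and limiting subdifferentials. A point $x$ is critical for $\phi$ if $0\in\partial\phi(x)$. Let $w\in\hat\partial\phi(\bar x)$, and let $(x(u),\varphi(u))$ be a curve in the epigraph of $\phi$. Suppose that the curve is defined near $u_0$, is differentiable at $u_0$, and equals $(\bar x,\phi(\bar x))$ there. Then
\begin{equation}\label{chain}
\varphi'(u_0)=\ip{w}{x'(u_0)},
\end{equation}
because $\varphi(u)-\phi(\bar x)-\ip{w}{x(u)-\bar x}\ge o(|u-u_0|)$ on both sides of $u_0$.

\subsection{Definable functions}
We fix a polynomially bounded o-minimal structure on the real field that contains all real power functions, and ``definable'' refers to it. By \cite{Miller}, there is such a structure containing all semi-algebraic and globally subanalytic sets. We freely use cell decomposition, definable choice, and uniform bounds on the number of monotonicity intervals in a definable family \cite{vdD}.

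A definable function of $t\to\infty$ is eventually zero or asymptotic to a multiple of a power of $t$. If such a function $\phi$ is bounded, then it converges at a polynomial rate and $t\phi'(t)\to0$.

The letter $C$ denotes positive constants that may change from line to line. They never depend on the iteration index, nor on the member of a definable family under consideration.

\begin{lemma}[Logarithmic derivatives]\label{logder}
Let $\phi$ range over a definable family of maps from subsets of $\RR$ to $\RR^N$. For each $\phi$ there is a nonempty set $E$ of at most $C$ points such that, on $\dom\phi\setminus E$, the map $\phi$ is $C^1$ and
$\|\phi'(u)\|\le C\|\phi(u)\|/\dist(u,E)$.
\end{lemma}
\begin{proof}
We may take $N=1$. By the preparation theorem \cite{DS}, the domain splits into boundedly many points and intervals on which $\phi(u)=a|u-\theta|^\lambda$ up to a factor in $[1/2,2]$. Here $\lambda$ belongs to a fixed finite set. Let $E$ contain $0$, the endpoints, the centres $\theta$, and boundedly many further points between which $\phi'$ is continuous, monotone and of constant sign.

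Put $\Delta=\dist(u,E)$. On $[u-\Delta/2,u+\Delta/2]$ we have $|\phi|\le C|\phi(u)|$. On one half of this interval we have $|\phi'|\ge|\phi'(u)|$, and we integrate over that half.
\end{proof}

\subsection{Selection, extension and stratification}
Besides Kirszbraun's theorem, we quote three results.

\medskip\noindent\textbf{(F) Lipschitz selection} \cite{FS}. Attach a compact convex subset of $\RR^N$ to each point of a metric space. If every set of at most $2^N$ points admits an $L$-Lipschitz selection, then the whole space admits a $C(N)L$-Lipschitz selection.

\medskip\noindent\textbf{(W) Whitney extension} \cite{ALM}. Let $W\subset\RR^N$, and let $\chi:W\to\RR^N$ be $L$-Lipschitz with $|\ip{\chi(z)}{z'-z}|\le L\|z-z'\|^2$ on $W$. Then there is $\psi\in C^1(\RR^N)$ with $\Lip(\nabla\psi)\le CL$ such that $\psi=0$ and $\nabla\psi=\chi$ on $W$. The formula in \cite{ALM} uses only an infimum of quadratics and a convex envelope, so it preserves definability in families. So does McShane's formula for extending Lipschitz functions.

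\medskip\noindent\textbf{(S) Lipschitz stratification.} Let $X$ range over a uniformly bounded definable family of compact sets, each having an isolated point. There are definable families of closed sets $X^0\subset X^1\subset\dots\subset X$ such that $X^0$ is finite and nonempty and $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold. A vector field is called \emph{tangent} if it is tangent to these manifolds and vanishes on $X^0$. The sets can be chosen so that:
\begin{itemize}
\item[(S1)] if $j\ge1$ and $X^{j-1}\subset W\subset X^j$, then every tangent $L$-Lipschitz field on $W$ extends to a tangent $CL$-Lipschitz field on $X$;
\item[(S2)] each $X^j\setminus X^{j-1}$ is partitioned, definably in the family, into at most $C$ pieces, and any two points $z,z'$ of a piece are joined within it by an arc of length at most $C\|z-z'\|$.
\end{itemize}
Stratifications satisfying Mostowski's conditions with uniform constants are given by \cite[Theorem 1.3.5]{HY}; see also \cite{NV}. Property (S1) is Parusi\'nski's form of these conditions \cite[Proposition 1.5]{Par88}, and its constant is controlled by theirs. Property (S2) is the quasi-convex decomposition with parameters \cite{KP}.

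\section{The proposed algorithm}
Fix $\epsilon_0>0$, $\gamma>1$, $\alpha\in[0,1]$, $\beta>0$ and $C_0\ge1$. For $t\ge1$, the reference smoothing parameter and the step size are
\[
\epsilon(t)=\epsilon_0t^{-\alpha},\qquad h(t)=\frac1{\gamma\,(L_s+L_B/\epsilon(t))}\asymp t^{-\alpha}.
\]
We study the following form of PL-IRLS.
\begin{enumerate}
\item Take $x^0\in\dom f$ and put $t_{-1}=1$.
\item For $k=0,1,\dots$ do the following.
\begin{enumerate}
\item Choose any $t_k\ge t_{k-1}$ and any $\epsilon_{1,k},\dots,\epsilon_{m,k}>0$ with
\begin{equation}\label{corridor}
|t_k-k|\le C_0\sqrt{k+1},\qquad |\epsilon_{i,k}-\epsilon(t_k)|\le C_0(k+1)^{-\beta}.
\end{equation}
\item Form the weights $y_i^k=\frac12(\|r_i(x^k)\|^2+\epsilon_{i,k}^2)^{-1/2}$ and the vector $\mathbf g^k=\nabla s(x^k)+2\sum_iy_i^kB_i^Tr_i(x^k)$.
\item With $h_k=h(t_k)$, take
\begin{equation}\label{step}
x^{k+1}\in\arg\min_x\Big\{f(x)+\ip{\mathbf g^k}{x-x^k}+\frac1{2h_k}\|x-x^k\|^2\Big\}.
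\end{equation}
\end{enumerate}
\end{enumerate}
\textbf{Remark.} For $\alpha=0$ and $\epsilon_{i,k}=\epsilon_0$, this is the iteration of \cite{ZSC} with a constant step parameter. The choices in (a) may depend on the whole history, so any adaptive rule is allowed once it is clipped to \eqref{corridor}. The clock $t_k=\lfloor\sqrt{k+1}\rfloor^2$ gives a schedule that is constant on epochs.

\medskip
The analysis takes place on a closed ball $\cB$ containing the iterates. It uses the functions
\[
G_t=s+\sum_i\sqrt{\|r_i\|^2+\epsilon(t)^2},\qquad P_t=h(t)(f+G_t),\qquad J_t(x)=x-h(t)\nabla G_t(x).
\]
Given a definable function $v(t)$ and an exponent $q\in[0,1]$, we magnify the values near $v$ by setting
\begin{equation}\label{U}
U(x,t)=t^q\,(P_t(x)-v(t)).
\end{equation}
We take $t$ large enough that $v$ is $C^1$. If $w\in\hat\partial P_t(x)$, then $(t^qw,\partial_tU(x,t))\in\hat\partial U(x,t)$.

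\section{Convergence analysis}
The proof has three steps.
\begin{enumerate}
\item We construct test functions that change very little in one iteration, as long as $P_t$ is close to a given level.
\item We show that every magnified value \eqref{U} is almost nonincreasing along the iterates.
\item We let the level follow the iterates. The resulting test function converges along the sequence and separates any two prescribed points, so there is only one cluster point.
\end{enumerate}
Differentiating along a definably chosen worst-case curve is Kurdyka's method \cite{Kur}, which was used for moving sets in \cite{DD}. Below we apply it to tuples of points and combine it with (F). Logarithmic bounds along tangent Lipschitz fields go back to \cite{Par94}. The use of Lipschitz stratifications for discrete algorithms comes from \cite{LS}.

\subsection{Objective function properties}
\begin{lemma}[Decomposition of Lipschitz fields]\label{decomp}
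Let $\Gamma\subset\RR^N$ range over a uniformly bounded definable family of compact sets. Let $\phi_1,\dots,\phi_l$ range over definable families of lsc functions on $\RR^N$. Let $M$ be a fixed matrix with $\ip{M(V-V')}{V-V'}\ge\|V-V'\|^2/C$ for $V,V'\in\Gamma$.

For all $V_0,V_1\in\Gamma$ and every $1$-Lipschitz $\xi:\Gamma\to\RR^N$ with $\xi(V_0)=0$, we can write
\[
\xi=\nabla\psi+M\zeta\quad\text{on }\Gamma.
\]
Here $\nabla\psi$ and $\zeta$ are $C$-Lipschitz on $\RR^N$ and vanish at $V_0$, we have $\psi(V_0)=\psi(V_1)=0$, and
\begin{equation}\label{logtan}
|\ip{\zeta(V)}{w}|\le C|\phi_j(V)|\qquad\text{for all }V\in\Gamma,\ j\le l,\ w\in\hat\partial\phi_j(V).
\end{equation}
If $\xi$ ranges over a definable family, then $\psi$ can be chosen definably in all the data.
\end{lemma}
\begin{proof}
For $0<\lambda<1$ and $1\le j\le l$, let $A_j$ be the closure of $\{(V,\lambda\phi_j(V)):V\in\Gamma,\ |\lambda\phi_j(V)|\le1\}$. Put $A_0=\Gamma\times\{0\}$, $A_{l+1}=\{(V_0,0)\}$ and $A_{l+2}=\{(V_1,0)\}$. Apply (S) to the disjoint union
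\[
X=\bigcup_{j=0}^{l+2}A_j\times\{j\lambda^2\}\subset\RR^{N+2},
\]
with $\lambda,V_0,V_1$ among the parameters. Extend $M$ by the identity and $\xi$ by two zero components. Then $M$ is uniformly coercive on the tangent spaces $T_z$ of the strata. Let $\Pi_z$ be the orthogonal projection onto $T_z$.

For $z,z'\in X^j\setminus X^{j-1}$ with $j\ge1$, and $\varrho(z)=\dist(z,X^{j-1})$, we have
\begin{equation}\label{proj}
\|\Pi_z-\Pi_{z'}\|=\|(I-\Pi_{z'})\Pi_z\|\le C\|z-z'\|/\varrho(z).
\end{equation}
Indeed, apply (S1) to the field that vanishes on $X^{j-1}$ and equals a given tangent vector of length $\varrho(z)$ at $z$.

List the points of $X^0$, beginning with the two isolated points that come from $V_0$ and $V_1$. Continue the list with the pieces of (S2), by increasing $j$. The list has bounded length. Let $W$ be the union of an initial part of it. We construct $\psi$ and $\zeta$, with $\nabla\psi$ and $\zeta$ $C$-Lipschitz, such that $\zeta$ is tangent on $W$ and $\xi_1:=\xi-\nabla\psi-M\zeta$ vanishes on $W$. For the first point take $\psi=0$ and $\zeta=0$.

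Let $S$ be the next item. Let $\zeta^*$ be a tangent extension of $\zeta|_W$ given by (S1), or $\zeta^*=0$ if $S\subset X^0$. For $z\in S$ write $\Pi=\Pi_z$ and $\Pi^\perp=I-\Pi$, and put
\[
\upsilon=\Pi^\perp\zeta=\Pi^\perp(\zeta-\zeta^*),\qquad
\zeta_1=-\upsilon+(\Pi M\Pi+\Pi^\perp)^{-1}\Pi(\xi_1+M\upsilon),\qquad \chi=\xi_1-M\zeta_1 .
\]
Then $\zeta+\zeta_1\in T_z$ and $\chi\perp T_z$. Set $\zeta_1=\chi=0$ on $W$.

On $S$, the pair $(\zeta_1,\chi)$ is the image of $(\xi_1,\zeta-\zeta^*)$ under a bounded matrix that is Lipschitz in $\Pi_z$. The latter pair is $C$-Lipschitz and vanishes on $W$. Hence both pairs are $O(\dist(z,W))$, which is $O(\varrho(z))$ when $j\ge1$. By \eqref{proj}, the fields $\zeta_1$ and $\chi$ are $C$-Lipschitz on $W\cup S$.

We also have $|\ip{\chi(z)}{z'-z}|\le C\|z-z'\|^2$ on $W\cup S$. This is immediate if $z$ or $z'$ lies in $W$. For distinct $z,z'\in S$, integrating \eqref{proj} along the arc in (S2) gives $\|\Pi_z^\perp(z'-z)\|\le C\|z-z'\|^2/\varrho(z)$, and the bound follows.

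Now add to $\psi$ the function given by (W), and add to $\zeta$ the coordinatewise McShane extension of $\zeta_1$. This completes the induction. All corrections of $\psi$ vanish at the first two points. The construction does not depend on $\zeta^*$, so it is definable when $\xi$ is.

The final field $\zeta$ is tangent on $X$. Its $(N+1)$st component therefore vanishes on $A_0\times\{0\}$, and is $O(\lambda|\phi_j(V)|+\lambda^2)$ at $z=(V,\lambda\phi_j(V),j\lambda^2)\in X$. Moreover, $\zeta(z)$ is the velocity of a two-sided curve in $A_j\times\{j\lambda^2\}$, and $A_j$ lies in the epigraph of $\lambda\phi_j$. By \eqref{chain},
\[
|\ip{\zeta(z)}{(w,0,0)}|\le C(|\phi_j(V)|+\lambda)\qquad(w\in\hat\partial\phi_j(V)).
\]
Let $\lambda\to0$ along a subsequence given by the Arzel\`a--Ascoli theorem. Restrict to $\RR^N$ and keep the first $N$ components. In the definable case the pointwise limit of $\psi$ exists without passing to a subsequence, and it is definable.
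\end{proof}

\begin{lemma}[Fields across a generic level]\label{across}
Let $Q$ range over a definable family of lsc functions on $\RR^N$, and let $\phi_1,\dots,\phi_l$ be fixed affine functions. For each $Q$, each ball $B$ of radius $\rho$ and each $\eta>0$, there is a nonempty set $E$ of at most $C$ points with the following property. If $u\notin E$ and $L=C/\dist(u,E)$, then $S_u=\{X\in B:|Q(X)-u|\le\eta\}$ carries an $L$-Lipschitz field $\xi$ with
\begin{equation}\label{slab}
\|\xi\|\le L\rho,\qquad|\ip{\xi}{\nabla\phi_j}|\le L|\phi_j|,\qquad|\ip{\xi(X)}{w}-1|\le L\eta\quad(w\in\hat\partial Q(X)).
\end{equation}
\end{lemma}
\begin{proof}
Define the cost of a $2^N$-tuple in $S_u$ as the infimum of those $L$ for which such a field exists on the tuple. The zero field shows that the cost is at most $1/\eta$. Whenever $S_u\ne\emptyset$, choose a tuple $(X_a(u))_a$ whose cost is at least half the supremum of all costs. Make this choice definably in all the data.

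Let $X_*$ be the centre of $B$. Apply Lemma \ref{logder} to $X_a-X_{a'}$, $X_a-X_*$, $\phi_j(X_a)$ and $Q(X_a)-u$, and let $E$ be the union of the exceptional sets. By \eqref{chain}, the vectors $X_a'(u)$ show that the chosen tuple has cost at most $C/\dist(u,E)$. So every tuple has at most twice this cost. The constraints \eqref{slab} define compact convex sets, and (F) applies.
\end{proof}

\begin{lemma}[Transport in time]\label{transport}
Fix $v$ and $q$ in \eqref{U}. For every sufficiently small $\delta>0$ and all large $T$, with $\mu=T^\delta$, there is $Z:\cB\times[T,2T]\to\RR^n$ such that
\[
\|Z\|\le\mu^{-2},\qquad\|B_iZ\|\le C\|r_i\|,\qquad\|Z(x,t)-Z(x',t')\|\le C\Big(\|x-x'\|+\frac{|t-t'|}{\mu^2T}\Big),
\]
and, for all $w\in\hat\partial P_t(x)$,
\begin{equation}\label{Z}
|T\partial_tU(x,t)+t^q\ip{Z(x,t)}{w}|\le\begin{cases}\mu^{-2}&\text{if }|U(x,t)|\le\mu^2,\\ C|U(x,t)|&\text{otherwise.}\end{cases}
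\end{equation}
The constant $C$ does not depend on $T$.
\end{lemma}
\begin{proof}
Replace $\mu^2$ and $C$ by free parameters $\Lambda$ and $K$. Call a $2^n$-tuple in $\cB\times[T,2T]$ bad if no field on it satisfies the resulting conditions. Whenever a bad tuple exists, choose one, $(x_a,t_a)_a$, definably in $(K,\Lambda,T)$.

Let $\phi$ be any of $x_a-x_{a'}$, $t_a-t_{a'}$, $r_i(x_a)$ and, where finite, $U(x_a,t_a)$, regarded as a function of $T$. By Lemma \ref{logder} there is $C_1$, independent of $(K,\Lambda)$, such that $\|T\phi'\|\le C_1\|\phi\|$ for large $T$. Fix $K=2C_1$.

Suppose that for some $\Lambda$ bad tuples exist for arbitrarily large $T$, and hence for all large $T$. The functions $x_a$ and $t_a/T$ are bounded, so $Tx_a'\to0$ and $t_a'$ has a limit in $[1,2]$. Put $Z_a=Tx_a'/t_a'$. Then $Z_a\to0$, and for large $T$
\[
\|B_iZ_a\|\le K\|r_i(x_a)\|,\qquad\|Z_a-Z_{a'}\|\le K\|x_a-x_{a'}\|+o(1)|t_a-t_{a'}|/T .
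\]
By \eqref{chain}, the left side of \eqref{Z} equals $|T\,(U(x_a,t_a))'|/t_a'$. This is at most $K|U(x_a,t_a)|$, and it tends to zero if eventually $|U(x_a,t_a)|\le\Lambda$. So the tuple is not bad, a contradiction.

Thus for each $\Lambda$ there is a threshold beyond which no tuple is bad. The least such threshold is definable in $\Lambda$, hence polynomially bounded. We may therefore take $\Lambda=T^{2\delta}$ and apply (F).
\end{proof}

\begin{lemma}[Variation of a family of test functions]\label{variation}
Let $\psi_{t,u}$, for $t\ge1$ and $u\in\RR$, be a definable family of uniformly bounded and uniformly Lipschitz functions on $\cB$. There is a finite set $\mathcal V\ni0$ of definable functions of $t$ with the following property.

Let $v\in\mathcal V$ and $q\in[0,1]$. Let $\cE$ be the set of finite limits of $t^q(\tilde v(t)-v(t))$, $\tilde v\in\mathcal V$. Put
\[
\Psi_{t,\omega}=\psi_{t,\,v(t)+\omega t^{-q}},\qquad\Omega(\Lambda)=\{\omega:1/\Lambda\le\dist(\omega,\cE)\le\Lambda\}.
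\]
Then there is an integrable $\bar N$ with $0\le\bar N\le C/\dist(\cdot,\cE)$ such that, for small $\theta>0$, large $t\le t'$ and $[\omega,\omega']\subset\Omega(t^\theta)$,
\[
\|\Psi_{t,\omega}-\Psi_{t,\omega'}\|_\infty\le\int_\omega^{\omega'}\bar N,\qquad\|\Psi_{t,\omega}-\Psi_{t',\omega}\|_\infty\le C(t^{-\theta}-t'^{-\theta}).
\]
\end{lemma}
\begin{proof}
Derivatives are taken on the dense open definable set where $\psi$ is $C^1$ in $(x,t,u)$. Put $N(t,u)=\sup_x|\partial_u\psi|$, with $\sup\emptyset=0$. We claim that
\begin{equation}\label{Nint}
\int_\RR N(t,u)\,du\le C .
\end{equation}
For any $K$, choose $x(u)$ definably with $|\partial_u\psi|\ge\frac12\min(N,K)$ wherever $N>0$. Along this curve, $\partial_u\psi=\frac d{du}\psi-\ip{\nabla_x\psi}{x'}$. Both $\psi$ and $x$ are bounded and have boundedly many monotonicity intervals. Integrating and letting $K\to\infty$ gives \eqref{Nint}.

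Decompose the $(t,u)$-domain into cells so that, over each open cell, $N$ is finite and monotone in $u$ and $\psi$ is jointly continuous. The last requirement is possible because fibrewise continuity implies piecewise continuity \cite[Chapter 6]{vdD}. For large $t$ the other cells are graphs of finitely many functions of $t$. These functions and $0$ form $\mathcal V$. By monotonicity and \eqref{Nint}, $N(t,u)\le C/\min_{\tilde v\in\mathcal V}|u-\tilde v(t)|$.

Put $N_t(\omega)=t^{-q}N(t,v(t)+\omega t^{-q})$. On each compact interval disjoint from $\cE$, these functions are eventually monotone and uniformly bounded. Their pointwise limit $N_\infty$ is definable, locally bounded off $\cE$, and integrable by Fatou's lemma. Its power-law behaviour near $\cE$ and near infinity gives $\vartheta>0$ and $C$ such that
\[
2N_\infty\le\bar N:=C\min\{\dist(\cdot,\cE)^{\vartheta-1},\dist(\cdot,\cE)^{-\vartheta-1}\}.
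\]
Fix $\Lambda$. Monotonicity and pointwise convergence give $|\partial_\omega\Psi|\le N_t\le\bar N$ on $\Omega(\Lambda)$ for large $t$.

We also have $|t\partial_t\Psi|\le1/\Lambda$ on $\cB\times\Omega(\Lambda)$ for large $t$. Otherwise this would fail along a bounded definable curve $(x(t),\omega(t))$. But along such a curve
\[
t\partial_t\Psi=t\tfrac d{dt}\Psi-\ip{\nabla_x\Psi}{tx'}-t\omega'\partial_\omega\Psi\to0.
\]
The threshold for $t$ is definable in $\Lambda$, so both bounds hold with $\Lambda=t^{2\theta}$ for small $\theta$. Integrate them along almost every coordinate line and use continuity.
\end{proof}

\subsection{Iteration sequences and function values}
In this subsection $\alpha+\beta>1$ and $\{x^k\}\subset\cB$ is generated by PL-IRLS. Let $\delta_0=\min\{\alpha,\alpha+\beta-1\}$ if $\alpha>0$, and $\delta_0=\beta-1$ if $\alpha=0$. For $k\ge1$ put
\[
\Delta_k=x^{k+1}-x^k,\qquad a_k=k^{-1-\delta_0}+\|\Delta_k\|^2,
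\]
\[
d^k=J_{t_k}(x^k)-J_{t_k}(x^{k+1}),\qquad E^k=h_k(\mathbf g^k-\nabla G_{t_k}(x^k)).
\]

\begin{lemma}[Basic properties]\label{basic}
The following hold for large $k$.
\begin{enumerate}
\item[(i)] $J_t$ is $2$-Lipschitz and $(1-1/\gamma)$-strongly monotone, and $\|t\partial_tJ_t\|\le Ct^{-\delta_0}$ on $\cB$.
\item[(ii)] $w^k:=d^k-E^k\in\hat\partial P_{t_k}(x^{k+1})$ and $\|E^k\|^2\le Ck^{-1-\delta_0}$. If $\|B_i\xi\|\le L\|r_i(x^{k+1})\|$ for all $i$, then $|\ip{\xi}{E^k}|\le CLa_k$.
\item[(iii)] $P_{t_k}(x^{k+1})-P_{t_k}(x^k)+\|\Delta_k\|^2/C\le C\|E^k\|^2$.
\item[(iv)] For each $t\in[t_k,t_{k+1}]$, some $w\in\hat\partial P_t(x^{k+1})$ satisfies $\|w\|^2\le Ca_k$.
\item[(v)] The sequence $P_{t_k}(x^k)$ is bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\uu(r,\epsilon)=r/\sqrt{\|r\|^2+\epsilon^2}$. Comparing the unit vectors in the directions $(r,\epsilon')$ and $(r,\epsilon(t))$ gives
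\begin{equation}\label{weights}
h(t)\|\uu(r,\epsilon')\|\le Ct^{-\alpha},\qquad h(t)\|\uu(r,\epsilon')-\uu(r,\epsilon(t))\|\le\frac{Ct^{-\alpha}|\epsilon'-\epsilon(t)|}{\sqrt{\|r\|^2+\epsilon(t)^2}}.
\end{equation}
(i) The map $h(t)\nabla G_t$ is $(1/\gamma)$-Lipschitz, and \eqref{weights} gives $\|t\partial_tJ_t\|\le C\alpha t^{-\alpha}$.

(ii) The inclusion is the optimality condition of \eqref{step}. By \eqref{weights}, $E^k=\sum_iB_i^TE_i^k$ with
\[
\|E^k_i\|\le C\min\{k^{-\alpha},k^{-\beta}\},\qquad\|E_i^k\|\,\|r_i(x^k)\|\le Ck^{-\alpha-\beta}.
\]
Both claims follow, since $\|r_i(x^{k+1})\|\le\|r_i(x^k)\|+C\|\Delta_k\|$.

(iii) Compare $x^{k+1}$ with $x^k$ in \eqref{step} and use the descent lemma for $G_{t_k}$. This gives
$P_{t_k}(x^{k+1})-P_{t_k}(x^k)+\frac12(1-1/\gamma)\|\Delta_k\|^2\le\|E^k\|\|\Delta_k\|$.

(iv) Take $w=(h(t)/h_k)w^k+h(t)(\nabla G_t-\nabla G_{t_k})(x^{k+1})$. Since $t-t_k\le C\sqrt k$, the last term is $O(\alpha k^{-\alpha-1/2})$.

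(v) Comparison with $x^0$ in \eqref{step} gives $h_kf(x^{k+1})\le C$. Also $f$ is bounded below on $\cB$.
\end{proof}

Now fix $v$ and $q$, on which constants may depend. Fix $\delta\le\min\{\delta_0/2,1/8\}$ as in Lemma \ref{transport}. For large $T$ we write
\[
U_k=U(x^k,t_k),\qquad\mu=T^\delta,\qquad e=\frac1{T\mu^2}.
\]
Constants do not depend on $T$. Note that $T^qe\le\mu^{-2}$, and that $k^{-1-\delta_0}\le Ce$ when $t_k\in[T,2T]$.

\begin{lemma}[One iteration]\label{onestep}
Let $T\le t_k\le t'\le t_{k+1}\le2T$ and $U'=U(x^{k+1},t')$. Suppose that $U_k\le\mu$ and $|U'|\le\mu$. Then $|U(x^{k+1},t_k)|\le\mu^2$ and
\begin{align}
|U(x^{k+1},t_k)-U'|&\le CT^q(e+a_k)+(t'-t_k)e,\label{shift}\\
U'-U_k+T^qa_k/C&\le CT^qe+(t'-t_k)e\le C\mu^{-2}.\label{descent}
\end{align}
\end{lemma}
\begin{proof}
Let $\varphi(t)=U(x^{k+1},t)$ on $[t_k,t']$. Lemma \ref{basic}(ii)--(iv) and \eqref{Z} give
\[
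\varphi(t_k)+T^qa_k/C\le U_k+CT^qe,\qquad
|\varphi'|\le CT^qe\sqrt{a_k}+e+CT^{-1}|\varphi|\mathbf 1_{\{|\varphi|>\mu^2\}}.
\]
Since $t'-t_k\le C\sqrt T$ and $e\sqrt T\le\sqrt e$, Gronwall's inequality yields $|\varphi-U'|\le CT^q\sqrt{ea_k}+1$. The first inequality then gives $T^qa_k\le C\mu$. Hence $|\varphi|\le\mu+2\le\mu^2$, and the indicator term is absent. It follows that
$|\varphi(t_k)-U'|\le CT^q\sqrt{ea_k}+(t'-t_k)e$.
Young's inequality gives both claims.
\end{proof}

We rescale time and values by
\[
p=\frac{t-T}{\mu T},\qquad R(x,p)=T^{-q}U(x,t),
\]
with $R=+\infty$ for $t\notin[T/2,2T]$. Let $p_k$ correspond to $t_k$, and put
\[
X^k=(x^k,p_k),\qquad Y^k=(x^{k+1},p_k),\qquad R_k=R(X^k).
\]
A \emph{$T$-segment} is an interval of indices $[k_0,k_1]$ on which $T\le t_k\le T+T^q/\mu$ and $|U_k|\le\mu$. Its \emph{length} is $\tau=k_1-k_0$. Its \emph{vertices} are $X^{k_0},Y^{k_0},X^{k_0+1},\dots,X^{k_1}$, and a field on the segment is a map defined on these vertices. By Lemma \ref{onestep} and \eqref{corridor}, a $T$-segment satisfies
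\begin{equation}\label{segment}
R_{k+1}-R_k+a_k/C\le Ce,\qquad|R(Y^k)-R_{k+1}|\le C(e+a_k),\qquad p_{k_1}-p_{k_0}\le C\sqrt{e\tau}.
\end{equation}

Call a field $\xi=(\xi_x,\xi_p)$ on a segment \emph{$L$-adapted} if it is $L$-Lipschitz, $\|B_i\xi_x\|\le L\|r_i\|$ for all $i$, and $|\xi_p|\le Lp$. We remove its time component by setting $\bar\xi=\xi_x-\mu\xi_pZ$. Let
$\hat w^k=((t_k/T)^qw^k,\partial_pR(Y^k))\in\hat\partial R(Y^k)$.
On a segment $\mu p\le T^{q-1}/\mu$. Lemmas \ref{transport} and \ref{basic}(ii) therefore give
\begin{gather}
\Lip(\bar\xi-\xi_x)\le CL/\mu,\qquad\|\bar\xi-\xi_x\|\le|\xi_p|/\mu,\label{small}\\
\big|\ip{\bar\xi(Y^k)}{d^k}-(T/t_k)^q\ip{\xi(Y^k)}{\hat w^k}\big|\le CL(e+a_k).\label{key}
\end{gather}

\begin{lemma}[Motion in a band of values]\label{band}
Let $[k_0,k_1]$ be a $T$-segment of length $\tau$ on which the values $R_k$ differ by at most $2H$, where $H\ge e$. Put $D=\sum_{k=k_0}^{k_1-1}d^k$. Then all vertices lie within $C\sqrt{H\tau}$ of $X^{k_0}$, and
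\begin{equation}\label{D}
\|D\|\le C\sqrt{H\tau},\qquad\ip{D}{x^{k_1}-x^{k_0}}\le C\tau\sqrt{eH}.
\end{equation}
Moreover, every $\RR^n$-valued field $\xi$ on the segment satisfies
\begin{equation}\label{freeze}
\Big|\sum_{k=k_0}^{k_1-1}\ip{\xi(Y^k)}{d^k}-\ip{\xi(X^{k_0})}{D}\Big|\le C\Lip(\xi)H\tau .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Gamma=\{(x,J_t(x),p):x\in\cB,\ T\le t\le T+T^q/\mu\}$. By Lemma \ref{basic}(i), it is a uniformly Lipschitz graph over $(x,p)$. By the same lemma, the matrix
$M(\zeta_x,\zeta_J,\zeta_p)=(0,\zeta_x,K\zeta_p)$
is coercive on the secants of $\Gamma$ for a large constant $K$.

Lift the vertices to $V_0,\dots,V_{2\tau}\in\Gamma$ and put $\varrho=\max_l\|V_l-V_0\|$. The edge from $X^k$ to $Y^k$ has increment $(\Delta_k,-d^k,0)$. By \eqref{segment}, the other edges have total length at most $C\sqrt{e\tau}$, and $a_k\le CH$. Hence $\sum_l\|V_l-V_{l-1}\|^2\le CH\tau$.

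For an $\RR^{2n+1}$-valued field $\chi$, let $I(\chi)=\sum_{l\ge1}\ip{\chi(V_l)}{V_l-V_{l-1}}$. Let $I^*<\infty$ be the supremum of $|I(\chi)|$ over all $1$-Lipschitz $\chi$ with $\chi(V_0)=0$. If $\xi$ is $\RR^n$-valued and vanishes at the first vertex, then
\begin{equation}\label{Ixi}
I((0,\xi,0))=-\sum_k\ip{\xi(Y^k)}{d^k}+O(\Lip(\xi)\varrho\sqrt{e\tau}).
\end{equation}

Take $\chi$ as in the definition of $I^*$ and extend it to $\Gamma$ by Kirszbraun's theorem. Write $\chi=\nabla\psi+M\zeta$ by Lemma \ref{decomp}, with base points $V_0$ and $V_{2\tau}$. As the functions $\phi_j$ we take $R-R_{k_0}$, the coordinate $p$, and the components of the $r_i$.

Taylor's formula and $\psi(V_0)=\psi(V_{2\tau})$ give $|I(\nabla\psi)|\le CH\tau$. By \eqref{logtan}, the field $(\zeta_x,\zeta_p)$ is $C$-adapted and its product with $\hat w^k$ is $O(H)$. So \eqref{key} gives $|\ip{\bar\zeta(Y^k)}{d^k}|\le CH$. The remainder $\zeta_x-\bar\zeta$ vanishes at the first vertex and is $(C/\mu)$-Lipschitz. Using \eqref{Ixi} for it, we obtain
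\[
I^*\le CH\tau+C\varrho\sqrt{e\tau}+(C/\mu)I^* .
\]
The last term is absorbed for large $T$.

For $\chi(V)=V-V_0$ we have $I(\chi)\ge\frac12\|V_{2\tau}-V_0\|^2$. Applying this to every initial subsegment gives $\varrho^2\le CH\tau+C\varrho\sqrt{e\tau}$. Thus $\varrho^2\le CH\tau$ and $I^*\le CH\tau$, and \eqref{Ixi} gives \eqref{freeze}. Finally, telescoping gives
$D=J_{t_{k_0}}(x^{k_0})-J_{t_{k_0}}(x^{k_1})+O(\sqrt{e\tau})$,
and \eqref{D} follows from Lemma \ref{basic}(i).
\end{proof}

Each iteration may raise $R$ by $Ce$. The next lemma shows that these increases do not accumulate.

\begin{lemma}[No climbing]\label{noclimb}
For large $T$, every $T$-segment satisfies $R_{k_1}\le R_{k_0}+Ce$.
\end{lemma}
\begin{proof}
A \emph{climb of height $H$} is a $T$-segment with $R_{k_1}\ge R_{k_0}+H$ on which the values $R_k$ differ by at most $2H$. Suppose that $H/e$ is so large that one iteration raises $R_k$ by at most $H/2$. Then every passage from a value $\le u$ to a value $\ge u+H$ within a segment contains a climb of height $H$. It ends at the first index with $R_k\ge u+H$ and starts at the last earlier index with $R_k\le u$.

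If the lemma fails, there is thus a sequence of climbs with $T\to\infty$ and $e/H\to0$. The symbols $O$ and $o$ refer to such a sequence and are uniform in $k$. For a climb of length $\tau$, put $\rho=\sqrt{H\tau}$ and $\sigma=\sqrt{H/\tau}$. We prove the following statement by induction on $r$. It is absurd for $r=n+1$.

\smallskip
\emph{There is a sequence of climbs with $T\to\infty$ and $e/H\to0$, each carrying orthonormal vectors $\nn_1,\dots,\nn_r\in\RR^n$, a vector $b$ in their span, and fields $\xi_1,\dots,\xi_r$, such that}
\begin{equation}\label{induct}
\Lip(\xi_l)=o(1/\rho),\qquad\xi_l=\nn_l+o(1),\qquad\ip{\xi_l(Y^k)}{d^k}=\ip{\nn_l}{b}+o(\sigma).
\end{equation}

The case $r=0$ is our assumption. Suppose that the statement holds for some $r\le n$, and let $\Pi$ be the projection onto the span. By Lemma \ref{band}, a subsegment of length $\tilde\tau$, with sum $\tilde D$ of its vectors $d^k$, satisfies
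\begin{equation}\label{mean}
\Pi\tilde D=\tilde\tau b+o(\rho).
\end{equation}
In particular $b=O(\sigma)$. Complete the $\nn_l$ to an orthonormal basis. For $b'$ in the set $\{b,\ b+\sigma\nn_{r+1},\dots,b+\sigma\nn_n\}$, put $Q_{b'}(x,p)=R(x,p)-\ip{b'}{x}$. Each such $b'$ satisfies
\begin{equation}\label{old}
\ip{\xi_l(Y^k)}{d^k-b'}=o(\sigma)\qquad(l\le r).
\end{equation}

\emph{Step 1: subdivision.} Take integers $K\to\infty$ with $Ke/H\to0$, and let $H'=H/K$. For $j=1,\dots,K$, extract as above a climb $[k_j^-,k_j^+]$ of height $H'$, with $u=R_{k_0}+(j-1)H'$. The indices $k_j^+$ increase strictly and $k^-_{j+1}\ge k_j^+-1$. So the lengths of these climbs sum to at most $2\tau$.

At least $K/2$ of them are therefore \emph{short}, meaning that their length $\tau'$ is at most $4\tau/K$. A short climb has
\[
\rho'=\sqrt{H'\tau'}\le2\rho/K,\qquad\sigma'=\sqrt{H'/\tau'}\ge\sigma/2 .
\]
By Lemma \ref{band} and \eqref{segment}, each $Q_{b'}$ varies by at most $C_1H'$ over its vertices, for some constant $C_1$.

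\emph{Step 2: a short climb at a generic level.} Apply Lemma \ref{across} to each $Q_{b'}$. Use $\eta=C_1H'$, a ball of radius $C\rho$ containing all vertices, and as affine functions $p$ and the components of the $r_i$. This gives sets $E_{b'}$.

For a small constant $\kappa>0$, call $j$ \emph{exceptional} if $\dist(Q_{b'}(X^{k_j^+}),E_{b'})\le\kappa H$ for every $b'$. Group the exceptional indices according to the nearest points of the sets $E_{b'}$. The number of groups is bounded independently of $\kappa$.

Let $j<j'$ lie in one group. Let $\tilde x$, $\tilde\tau$ and $\tilde D$ be the displacement, length and sum for $[k_j^+,k_{j'}^+]$. Every $Q_{b'}$ changes by at most $2\kappa H$ between the endpoints, so $\|(I-\Pi)\tilde x\|\le C\kappa\rho$. By \eqref{mean} and \eqref{D}, eventually
\[
\tilde\tau\ip{b}{\tilde x}=\ip{\tilde D}{\tilde x}-\ip{\tilde D}{(I-\Pi)\tilde x}+o(\rho^2)\le C\kappa\rho^2 .
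\]
Also $\ip{b}{\tilde x}\le C\sigma\sqrt{H\tilde\tau}$. Hence
\[
\ip{b}{\tilde x}\le CH\min\{\kappa\tau/\tilde\tau,\sqrt{\tilde\tau/\tau}\}\le C\kappa^{1/3}H .
\]
It follows that $(j'-j-1)H'\le R_{k_{j'}^+}-R_{k_j^+}\le C\kappa^{1/3}H$. Each group therefore has at most $C\kappa^{1/3}K+2$ members.

Fix $\kappa$ so small that fewer than $K/4$ indices are exceptional. Choose a short climb that is not exceptional, together with a vector $b'$ witnessing this. Let $X'$ be its first vertex.

\emph{Step 3: a new field.} Multiply the field of Lemma \ref{across} by $H$. On the chosen climb we get an $O(1)$-adapted field $\xi=O(\rho)$ with
$\ip{\xi(Y^k)}{\hat w^k}-\ip{\xi_x(Y^k)}{b'}=H+O(H')$.
Here $\ip{\xi_x}{b'}=O(H)$, $a_k=O(H')$ and $T/t_k\to1$. So \eqref{small} and \eqref{key} give $\ip{\bar\xi(Y^k)}{d^k-b'}=H+o(H)$.

Subtract from $\bar\xi$ a combination of $\xi_1,\dots,\xi_r$, with coefficients $O(\rho)$, so that the result $\chi$ satisfies $\Pi\chi(X')=0$. By \eqref{induct} and \eqref{old},
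\[
\Lip(\chi)=O(1),\qquad\ip{\chi(Y^k)}{d^k-b'}=H+o(H).
\]
Let $\ell=\|\chi(X')\|$. Sum the last relation over the short climb. Lemma \ref{band} and $\sigma\tau'\le2\rho'$ give
\[
\tfrac12H\tau'\le C\ell\rho'+CH'\tau'+C\sigma\tau'(\ell+\rho')\le C\ell\rho'+CH'\tau' .
\]
Since $H'=o(H)$, we get $\ell\ge H\tau'/(C\rho')=K\rho'/C$. In particular $H/\ell=O(\sigma')$.

Set $\xi_{r+1}=\chi/\ell$ and redefine $\nn_{r+1}=\chi(X')/\ell$. Then $\Lip(\xi_{r+1})=o(1/\rho')$ and
\[
\ip{\xi_{r+1}(Y^k)}{d^k}=H/\ell+\ip{\nn_{r+1}}{b'}+o(\sigma').
\]
Add $(H/\ell+\ip{\nn_{r+1}}{b'})\nn_{r+1}$ to $b$. The old fields still satisfy \eqref{induct} on the short climb, because $\rho'\le\rho$ and $\sigma'\ge\sigma/2$. This is the statement for $r+1$.
\end{proof}

\begin{corollary}[Almost monotone values]\label{mono}
Let $v$ be definable and $q\in[0,1]$.
\begin{enumerate}
\item[(i)] If $k<l$ are large and $|U_j|\le t_j^\delta/2$ for $k\le j\le l$, then
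\[
U_l\le U_k+Ck^{q-1-\delta}+C(t_k^{-\delta}-t_l^{-\delta}).
\]
\item[(ii)] The sequence $U_k$ has a limit in $[-\infty,+\infty]$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Take $T=t_k$ and the longest $T$-segment in $[k,l]$ that starts at $k$. If it ends before $l$, let $T'$ be the next value of the clock, so that $T^q/\mu<T'-T\le T$. By Lemma \ref{noclimb} and \eqref{descent}, the segment and the following iteration raise $U$ by at most
\[
CT^qe+(T'-T)e\le C\frac{T'-T}{T\mu}\le C(T^{-\delta}-T'^{-\delta}).
\]
Repeat from $T'$. The last segment contributes at most $Ck^{q-1-\delta}$.

(ii) Otherwise some interval $[\omega_1,\omega_2]$ with $\omega_1<\omega_2$ is crossed upwards infinitely often. For large $k$, the bound $U_k\le\omega_2$ implies $U_{k+1}\le\omega_2+1$. Indeed, $U(x^{k+1},t_k)\le\omega_2+o(1)$ by Lemma \ref{basic}, and \eqref{descent} excludes any $t'$ with $U(x^{k+1},t')=\omega_2+1$.

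By \eqref{descent} again, the last value $\le\omega_1$ before a crossing is at least $\omega_1-1$. So (i) applies to the crossings and gives $\omega_2-\omega_1\le o(1)$, which is false.
\end{proof}

\subsection{Convergence to a critical point}
\begin{theorem}[Main Result]\label{main}
Assume (A)--(C), and let $\alpha\in[0,1]$ and $\alpha+\beta>1$. Let $\{x^k\}$ be a bounded sequence generated by PL-IRLS, with arbitrary choices in \eqref{corridor}.
\begin{enumerate}
\item[(i)] The sequence converges to a point $x^*$.
\item[(ii)] If $\alpha=0$, then $x^*$ is a critical point of $F_{\epsilon_0}$.
\item[(iii)] If $\alpha>0$ and the graph of $\partial f$ is closed, then
\[
0\in\conv\partial f(x^*)+\nabla s(x^*)+\partial g(x^*).
\]
The convex hull can be omitted when $\beta>\alpha$, which is automatic for $\alpha\le1/2$. In either case, $x^*$ is a critical point of $F$ if $\partial f(x^*)=\hat\partial f(x^*)$.
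\end{enumerate}
\end{theorem}
\begin{proof}
(i) First take $v=0$ and $q=0$. Then $U_k$ is bounded by Lemma \ref{basic}(v). Summing \eqref{descent} with $T=t_k$ and $t'=t_{k+1}$ gives
\begin{equation}\label{sumak}
\sum_ka_k<\infty .
\end{equation}
Suppose that $\bar x\ne\hat x$ are cluster points.

\emph{Test functions.} Apply Lemma \ref{decomp} to $\Gamma=\{(x,J_t(x)):x\in\cB\}$, with $M(\zeta_x,\zeta_J)=(0,\zeta_x)$ and $\xi=(x-\bar x,0)$. Take the base points over $\bar x$ and $\hat x$. Take as the $\phi_j$ the function $P_t-u$ and the components of the $r_i$. With the resulting $\psi$, put
\[
\psi_{t,u}(x)=\tfrac12\|x-\bar x\|^2-\psi(x,J_t(x)).
\]
This family is definable, uniformly bounded and uniformly Lipschitz, and
\begin{equation}\label{separate}
\psi_{t,u}(\bar x)=0,\qquad\psi_{t,u}(\hat x)=\tfrac12\|\hat x-\bar x\|^2 .
\end{equation}
On $\Gamma$, the gradient in $\RR^{2n}$ of $\frac12\|x-\bar x\|^2-\psi$ is $(0,\zeta_x)$. Taylor's formula at the lift of $x^{k+1}$ gives
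$\psi_{t_k,u}(x^{k+1})-\psi_{t_k,u}(x^k)=-\ip{\zeta_x}{d^k}+O(\|\Delta_k\|^2)$.
By \eqref{logtan} and Lemma \ref{basic}(ii), for every $u$,
\begin{equation}\label{test}
|\psi_{t_k,u}(x^{k+1})-\psi_{t_k,u}(x^k)|\le C\big(|P_{t_k}(x^{k+1})-u|+a_k\big).
\end{equation}

\emph{Choice of the magnification.} Let $\mathcal V$ be given by Lemma \ref{variation}. Consider the pairs $(\tilde v,\tilde q)\in\mathcal V\times[0,1]$ for which $t_k^{\tilde q}(P_{t_k}(x^k)-\tilde v(t_k))$ is bounded. The pair $(0,0)$ is one of them. Let $q$ be the supremum of their second components. Since $\mathcal V$ is finite, some single $v\in\mathcal V$ yields this supremum.

From now on $U$, $\delta$, $\cE$ and $\Psi$ refer to $(v,q)$. By construction $|U_k|\le k^{o(1)}$. If $q<1$, then Corollary \ref{mono}(ii) shows that $t_k^{\tilde q}|P_{t_k}(x^k)-\tilde v(t_k)|\to\infty$ for all $\tilde v\in\mathcal V$ and $\tilde q\in(q,1]$. The limits defining $\cE$ are approached at a polynomial rate. Therefore
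\begin{equation}\label{away}
\dist(U_k,\cE)\ge k^{-o(1)}\qquad\text{if }q<1 .
\end{equation}

\emph{A level that follows the iterates.} Let $C_2$ be the constant in Corollary \ref{mono}(i), and fix a large $k_*$. Put
\[
\hat\omega_k=\min_{k_*\le j\le k}\big(U_j+C_2j^{q-1-\delta}+C_2t_j^{-\delta}\big),\qquad\omega_k=\hat\omega_k-C_2t_k^{-\delta}.
\]
The corollary gives
\begin{equation}\label{track}
|\omega_k-U_k|\le C_2k^{q-1-\delta},\qquad\omega_{k+1}-\omega_k\le C_2(t_k^{-\delta}-t_{k+1}^{-\delta}).
\end{equation}
The sequence $\hat\omega_k$ is monotone, so it eventually stays in the closure of one component $I$ of $\RR\setminus\cE$. Take $\theta<\delta$ as in Lemma \ref{variation}. The sets $I_k=I\cap\Omega(t_k^\theta)$ are increasing compact intervals. Let $\tilde\omega_k$ be the projection of $\omega_{k+1}$ onto $I_k$.

If $q<1$, then eventually $\tilde\omega_k=\omega_{k+1}$, by \eqref{away}. If $q=1$, then $|\tilde\omega_k-\omega_{k+1}|\le Ck^{-\theta}$. In both cases $\sum_kk^{-q}|U_{k+1}-\tilde\omega_k|<\infty$. Write $\Psi_k=\Psi_{t_k,\tilde\omega_k}$. Then \eqref{test}, \eqref{shift} and \eqref{sumak} yield
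\begin{equation}\label{sum1}
\sum_k|\Psi_k(x^{k+1})-\Psi_k(x^k)|<\infty .
\end{equation}

Let $\Phi$ be a primitive of $\bar N$. It is bounded and nondecreasing, and it is $Ct_k^\theta$-Lipschitz on $I_{k+1}$. Hence
\[
\Phi(\tilde\omega_{k+1})-\Phi(\tilde\omega_k)\le Ct_k^\theta(\omega_{k+2}-\omega_{k+1})_++\Phi(\max I_{k+1})-\Phi(\max I_k).
\]
The right side is nonnegative. It is summable by \eqref{track}, because $\theta<\delta$. So the bounded sequence $\Phi(\tilde\omega_k)$ has finite total variation. Changing first $t$ and then $\omega$ in Lemma \ref{variation}, we get
\begin{equation}\label{sum2}
\sum_k\|\Psi_{k+1}-\Psi_k\|_\infty<\infty .
\end{equation}
By \eqref{sum1} and \eqref{sum2}, the sequence $\Psi_k(x^k)$ converges. By \eqref{separate} and the uniform Lipschitz bound, it has the two cluster values $0$ and $\frac12\|\hat x-\bar x\|^2$. This contradiction proves (i).

\smallskip
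For the remaining parts we use the optimality condition
\begin{equation}\label{opt}
-\Delta_k/h_k-\mathbf g^k\in\hat\partial f(x^{k+1}).
\end{equation}

(ii) Here $h_k$ is constant, $\Delta_k\to0$ and $\mathbf g^k\to\nabla G_1(x^*)$. Comparison with $x^*$ in \eqref{step} and lower semicontinuity give $f(x^k)\to f(x^*)<\infty$. We pass to the limit in \eqref{opt}.

(iii) Now $\epsilon_{i,k}\to0$. So $\mathbf g^k$ is bounded and its cluster points lie in $\nabla s(x^*)+\partial g(x^*)$. Also $S_K:=\sum_{k<K}h_k\to\infty$. Divide Lemma \ref{basic}(iii) by $h_k$ and sum, using $G_{t_{k+1}}\le G_{t_k}$. This gives
\begin{equation}\label{moment}
\sum_{k<K}h_k\|\Delta_k/h_k\|^2\le C+C\sum_{k<K}h_k\|E^k/h_k\|^2 .
\end{equation}
If $\beta>\alpha$, then $E^k/h_k\to0$. Thus $\Delta_k/h_k\to0$ along a subsequence, and we pass to the limit in \eqref{opt}.

In general $E^k/h_k$ is bounded. Consider the probability measures that put mass $h_k/S_K$ at $(-\Delta_k/h_k-\mathbf g^k,\ \mathbf g^k)$ for $k<K$. By \eqref{moment} they have bounded second moments, so a subsequence converges weakly together with its means. The limit is carried by $\partial f(x^*)\times(\nabla s(x^*)+\partial g(x^*))$, so its mean lies in the convex hull of this set. The two components of the mean add up to $\lim(x^0-x^K)/S_K=0$. This is the stated inclusion.

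The last claim holds because $\hat\partial f(x^*)$ is convex and $\hat\partial f+\nabla s+\partial g\subset\hat\partial F$.
\end{proof}

\subsection{Sharpness}
\begin{theorem}\label{sharp}
Fix $\epsilon_0>0$, $\gamma>1$, $\alpha\in[0,1]$ and $\beta>0$. The following hold for a suitable $C_0$.
\begin{enumerate}
\item[(i)] If $\alpha+\beta\le1$, then some semi-algebraic problem with $n=3$, $m=2$ and $f=0$ has a bounded PL-IRLS sequence that does not converge.
\item[(ii)] If $1-\alpha<\beta\le1$, then $F(x)=|x|-x/\sqrt2$ has a bounded PL-IRLS sequence of infinite length.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $t_k=k+k_*$ with $k_*$ large. We prescribe the iterates and solve for the smoothing parameters. For $z>0$ and $0<u<1$, the equation $z/\sqrt{z^2+\epsilon^2}=u$ has the solution $\epsilon=z\sqrt{1-u^2}/u$.

(i) Here $\alpha<1$. Write $x=(z_0,z_1,z_2)$ and $g=|z_1|+|z_2|$. Put $\pi_1=z_0$, $\pi_2=1-z_0$ and $\vartheta_i=\sqrt{1-\pi_i^2}$. Let $s$ be a compactly supported semi-algebraic $C^2$ function that equals $-\vartheta_1z_1-\vartheta_2z_2$ when $\frac15\le z_0\le\frac45$ and $|z_1|,|z_2|\le5(\epsilon_0+1)$. Define
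\[
z_0^k=\tfrac12+\tfrac14\sin\log t_k,\qquad D_k=(z_0^{k+1}-z_0^k)/h_k .
\]
Then $|D_k|\le Kt_k^{\alpha-1}$ for some $K$ independent of $k_*$, and $D_{k+1}-D_k=O(t_k^{\alpha-2})$. Put
\[
\rho_1^k=\epsilon(t_k)+2Kt_k^{\alpha-1},\qquad\rho_2^k=\rho_1^k+D_k,\qquad z_i^k=\rho_i^k\,\vartheta_i(z_0^k)/\pi_i(z_0^k)>0 .
\]
These points lie inside the box above, and $-\partial_{z_0}s(x^k)=\rho^k_2-\rho^k_1=D_k$. So $z_0^k$ obeys the iteration.

For $i=1,2$, the coordinate $z_i^k$ obeys the iteration if $\epsilon_{i,k}$ corresponds to
\[
u=\vartheta_i(z_0^k)+(z_i^k-z_i^{k+1})/h_k=\vartheta_i(z_0^k)+O(t_k^{\alpha-1})\in(0,1).
\]
This gives $\epsilon_{i,k}=\rho_i^k(1+O(t_k^{\alpha-1}))=\epsilon(t_k)+O(t_k^{\alpha-1})$. Since $\beta\le1-\alpha$, condition \eqref{corridor} holds. The sequence $z_0^k$ does not converge.

(ii) Take $f=0$, $s(x)=-x/\sqrt2$ and $x^k=\epsilon(t_k)+(-1)^k\kappa/t_k$, with a small $\kappa>0$. This sequence has infinite length. It corresponds to
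$u=1/\sqrt2+(x^k-x^{k+1})/h_k=1/\sqrt2+O(t_k^{-1}+\kappa t_k^{\alpha-1})$.
Hence $\epsilon_{1,k}=\epsilon(t_k)+O(1/t_k)$, and \eqref{corridor} holds.
\end{proof}

We do not claim that the tolerance $\sqrt k$ for the clock is optimal.

\section{Extension}
Zhang, Sun and Cheng also treat a fixed smoothing of the problem
\[
(GM)\qquad\Min\ f(x)+s(x)+\sum_{i=1}^m\|r_i(x)\|^\nu,\qquad0<\nu<1 .
\]
For this problem we run the algorithm of Section 3 with
\[
y_i^k=\frac\nu2(\|r_i(x^k)\|^2+\epsilon_{i,k}^2)^{\nu/2-1},\qquad h(t)=\frac1{\gamma(L_s+L_B\epsilon(t)^{\nu-2})}.
\]

\begin{theorem}\label{ext}
Assume (A)--(C) and $\beta>\max\{\alpha,1-\alpha\}$. Then every bounded sequence of this algorithm converges. If $f=0$ and $0<\alpha\le1/(2-\nu)$, the limit is a critical point of (GM).
\end{theorem}
\begin{proof}
Put $G_t=s+\sum_i(\|r_i\|^2+\epsilon(t)^2)^{\nu/2}$ and $\uu(r,\epsilon)=\nu r(\|r\|^2+\epsilon^2)^{\nu/2-1}$. Again $h(t)\nabla G_t$ is $(1/\gamma)$-Lipschitz. We have
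\[
\|\uu\|\le\epsilon^{\nu-1},\qquad\|\partial_\epsilon\uu\|\le\frac{2\epsilon^{\nu-1}}{\sqrt{\|r\|^2+\epsilon^2}},\qquad h(t)\epsilon(t)^{\nu-1}\asymp t^{-\alpha}.
\]
So \eqref{weights} holds whenever $\epsilon'/\epsilon(t)\in[1/2,2]$. Since $\beta>\alpha$, this covers every use of \eqref{weights} for large $k$. Thus Lemma \ref{basic} remains valid. The proof of Theorem \ref{main}(i) uses the iteration only through that lemma and the clock condition, so $x^k\to x^*$.

Now let $f=0$ and $0<\alpha\le1/(2-\nu)$. Let $\Pi$ be the projection onto the intersection of the kernels of those $B_i$ with $r_i(x^*)=0$. Let $\phi=s+\sum_{r_i(x^*)\ne0}\|r_i\|^\nu$. Then $-\Pi\Delta_k/h_k=\Pi\mathbf g^k\to\Pi\nabla\phi(x^*)$. This limit is zero, because $\sum h_k=\infty$ and the iterates converge. Near $x^*$, the remaining terms of the objective sum to at least $\|(I-\Pi)(x-x^*)\|^\nu/C$. Hence $0$ is a Fr\'echet subgradient of the objective at $x^*$.
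\end{proof}

\section{Application}
The graph of $\partial f$ is closed when $f$ is convex, continuous, or the indicator of a closed set. It is also closed for the two discontinuous penalties below. In both examples we take $\alpha>0$ and $\alpha+\beta>1$, for instance $\alpha=1/3$ and any $\beta>2/3$.

\subsection{Sparse $\ell_1$-norm regression}
For $F(x)=\lambda\|x\|_0+\|Ax-b\|_1$, step \eqref{step} is hard thresholding of
$x^k-2h_kA^T\mathrm{diag}(y^k)(Ax^k-b)$
at level $\sqrt{2\lambda h_k}$. Here $\partial f(x)=\hat\partial f(x)=\{w:w_jx_j=0\text{ for all }j\}$, which has a closed graph. By Theorem \ref{main}, every bounded sequence converges to a critical point of the unsmoothed function $F$.

\subsection{Low-rank matrix recovery}
For $F(X)=\lambda\rank(X)+\|D-X\|_1$, step \eqref{step} thresholds the singular values of the matrix with entries
$X^k_{ij}-2h_ky^k_{ij}(X^k_{ij}-D_{ij})$
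at level $\sqrt{2\lambda h_k}$. Both subdifferentials of $f$ equal the normal space $\{W:X^TW=0,\ WX^T=0\}$ of the fixed-rank manifold, and this map has a closed graph. So every bounded sequence converges to a critical point of $F$, even when each entry uses its own adaptive smoothing parameter within \eqref{corridor}.

\end{document}
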